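# A converse to the shared-subspace explanation of universal perturbations for Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal adversarial perturbations have been explained by a low-dimensional subspace of directions that is shared across datapoints. We prove a converse for data drawn from a Gaussian, or from a well-separated Gaussian mixture, and observed with sensor noise. The labels are arbitrary. If a given accuracy survives the deletion of any $m$ directions of within-cluster variation, then one classifier nearly attains that accuracy under every universal perturbation of norm $c\,m^{1/4}$. An unavoidable perturbation of norm $\rho\ge1$ therefore comes from a subspace of dimension $O(\rho^4)$, and this exponent is optimal. On the same data, any classifier that tolerates random noise can be repaired to resist all universal perturbations of norm $c\,m^{1/4}$ orthogonal to its $m$ leading gradient directions. A similar repair, with radius $c\,m^{1/8}$, holds for arbitrary independent features in $[0,1]$. The constants are small, but depend only on the noise level and the error tolerance. The defense recursively clips curvature, using a new decomposition of tensors.

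## I. Introduction

A single small vector, added to every image, can change most predictions of a deep network [2]. Moosavi-Dezfooli et al. [1] traced these *universal* perturbations to a shared subspace. In their flat model this subspace contains the normals to the decision boundary, and in their curved model it consists of positively curved directions. In both cases a random vector of the subspace fools the classifier. They suggested that suppressing the subspace is the way to obtain robustness.

This gives sufficient conditions for vulnerability, and leaves two questions open. Is a shared subspace the only cause of universal perturbations? Once it is set aside, can a classifier be made robust? A second-order model cannot decide either question, since higher-order terms can support much smaller perturbations.

We answer both questions with no model of the decision boundary. Our contributions are as follows.

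- For Gaussian data with sensor noise, and separated mixtures of such data, we show that the best achievable robustness is determined, up to squaring, by the dimension $m$ of the smallest subspace whose deletion damages the task. The critical norm lies between the orders $m^{1/4}$ and $m^{1/2}$. The lower exponent is attained by a sphere, so no mechanism is cheaper than curvature.
- On the same data, we repair any classifier that tolerates random noise. The repaired classifier resists all universal perturbations of norm $c\,m^{1/4}$ orthogonal to an explicit subspace of dimension $m$.
- We obtain such a repair, with radius $c\,m^{1/8}$, for independent bounded features with arbitrary distributions.

Earlier theory concerns mostly the existence of attacks. Dohmatob et al. [4] bound from below the fooling rate of a subspace, and [5] gives classifier-independent attacks based on translating the classes. The closest work in its message is that of Jetley et al. [3], who observe experimentally that the directions of [1] also carry the accuracy of a network and can be read off from its gradients. Theorems 1 and 2 give rigorous counterparts of these observations. On the defense side, universal adversarial training [8] and curvature regularization [11] are supported mainly by experiments, while [9, 10] compute certificates for particular networks. Randomized smoothing [7] applies to any classifier, but certifies each input separately. On a Gaussian with balanced predictions, such a certificate is bounded by a constant on most inputs, by isoperimetry [6]. To our knowledge, neither a converse to [1] nor a general guarantee growing like a fixed power of $m$ was known. The sources of our proof techniques are given in Section V.

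## II. Definitions and notations

We write $|\cdot|$ for the Euclidean norm, $P_{\mathcal S}$ for the orthogonal projection onto $\mathcal S$, and $\Delta$ for the probability simplex on $L$ labels. A classifier is a measurable map $h:\mathbb R^d\to\Delta$, which predicts label $l$ with probability $h_l(x)$. A deterministic classifier takes its values in the vertices $e_l$.

**The Gaussian model.** Fix $\sigma\in(0,1)$. A cluster index $J\in\{1,\dots,N\}$ is drawn with probabilities $\pi_j>0$. Given $J$, the clean signal is $X_0\sim\mathcal N(a_J,\Sigma_J)$, where $0\preceq\Sigma_J\preceq(1-\sigma^2)I$. The label $Y$ depends on $(J,X_0)$ in an arbitrary, possibly random, way. The classifier observes
$$X=X_0+\sigma Z,$$
where the sensor noise $Z\sim\mathcal N(0,I)$ is independent of $(J,X_0,Y)$. The within-cluster variation $W=X-a_J$ has covariance $K_J=\Sigma_J+\sigma^2I$, so that $\sigma^2I\preceq K_J\preceq I$.

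The model is *$(\rho,\delta)$-separated* if
$$|a_i-a_j|\ge2\rho+2\sqrt{2\log(N/\delta)}\qquad\text{for all }i\ne j.$$
This prevents a perturbation of norm $\rho$ from confusing entire clusters. For a single Gaussian the condition is empty.

**Two accuracies.** The best accuracy under universal perturbations is
$$A_{\rm univ}(\rho)=\sup_h\ \inf_{|v|\le\rho}\ \mathbb E\,h_Y(X+v).$$
The adversary knows the classifier and has unlimited computing power. The best accuracy after deleting the worst $m$ directions is
$$A_{\rm del}(m)=\inf_{\dim\mathcal S\le m}\ \sup_g\ \mathbb E\,g_Y(J,P_{\mathcal S^\perp}W),$$
where $g$ is $\Delta$-valued. Here the cluster remains known, and $g$ may depend on the deleted subspace.

**Sensitivity and gradients.** For a deterministic classifier $f$ and a fresh standard Gaussian $Z'$, let
$$\mathrm{ns}(f)=\mathbb P\big(f(X+\sigma Z')\ne f(X)\big),\qquad F(x)=\mathbb E f(x+\sigma Z').$$
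The gradient covariance of a smooth $\Delta$-valued function $g$ of the data is $\Gamma(g)=\mathbb E\sum_l\nabla g_l\nabla g_l^T$.

## III. Robustness of the best classifier

Our main result compares the two accuracies.

**Theorem 1.** *For all $\sigma,\delta\in(0,1)$ there is $c=c(\sigma,\delta)>0$ such that the following hold in the Gaussian model, for every integer $m\ge1$.*

*(a) If $\rho\le c\,m^{1/4}$ and the model is $(\rho,\delta)$-separated, then*
$$A_{\rm univ}(\rho)\ge A_{\rm del}(m)-2\delta .$$

*(b) If $\rho\ge\delta^{-3/2}m^{1/2}$, then $A_{\rm univ}(\rho)\le A_{\rm del}(m)+2\delta$.*

*(c) For $\sigma\le1/2$ and all large $d$, there is a binary task with $N=1$ such that $A_{\rm del}(\lfloor d/2\rfloor)\ge2/3$ and*
$$A_{\rm univ}(\rho)\le\frac12+\frac2\rho+\frac{3\sqrt d}{\rho^2}\qquad\text{for all }\rho>0 .$$
*Hence, for $\sigma\le1/2$ and $\delta<1/12$, the exponent $1/4$ in (a) cannot be increased.*

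All proofs are in the appendices. Part (b) is a classifier-independent form of the attack in [1], and part (a) is the converse. The constant does not depend on the dimension, the number of classes, the number of clusters or the labeling.

**Remark 1.** Suppose that the model is $(\rho,\delta)$-separated, with $\rho\ge1$, and that $A_{\rm univ}(\rho)\le\alpha$. By (a), deleting some subspace of dimension $O(\rho^4)$ lowers the best accuracy to at most $\alpha+3\delta$. By the proof of (b), a Gaussian vector in that subspace, of typical norm $O(\rho^2)$, lowers the expected accuracy of *every* classifier to at most $\alpha+4\delta$. Sampling from a subspace thus reproduces any unavoidable attack, at the price of squaring its norm.

**Remark 2.** The decision boundary in (c) is a sphere with curvature of order $d^{-1/2}$. The bound of [1] for the curved model is dominated by the inverse square root of the curvature, which is $d^{1/4}$. Part (a) shows that, against the best classifier, no higher-order structure does better than this.

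## IV. Robustness of a given classifier after repair

We now start from a fixed classifier, such as a trained network, and ask to preserve its predictions.

**Theorem 2.** *For all $\sigma,\delta\in(0,1)$ there is $c=c(\sigma,\delta)>0$ with the following property. Let $1\le m\le d$ and $\rho\le c\,m^{1/4}$, and consider a $(\rho,\delta)$-separated Gaussian model. Let $f$ be any deterministic classifier, and let $\mathcal S$ be spanned by the $m$ leading eigenvectors of $\Gamma(F)$. Then there is a classifier $h$ such that*
$$\mathbb E\,\langle h(X+v),f(X)\rangle\ \ge\ 1-\mathrm{ns}(f)-2\delta\qquad\text{for all }v\perp\mathcal S,\ |v|\le\rho .$$

The left side is the probability that $h$, on the perturbed input, returns the prediction of $f$ on the clean input. Taking $v=0$ shows that the repair costs at most $\mathrm{ns}(f)+2\delta$ in clean accuracy.

A polynomial radius does not require Gaussian data.

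**Theorem 3.** *For all $\sigma,\delta\in(0,1)$ there is $c=c(\sigma,\delta)>0$ with the following property. Let $X$ have independent coordinates with arbitrary distributions on $[0,1]$. For every deterministic classifier $f$ on $\mathbb R^d$ and every $m\ge1$, there are a subspace $\mathcal S$ of dimension at most $m$ and a classifier $h$ such that*
$$\mathbb E\,\langle h(X+v),f(X)\rangle\ \ge\ 1-\mathrm{ns}(f)-\delta\qquad\text{for all }v\perp\mathcal S,\ |v|\le c\,m^{1/8}.$$

**Remark 3.** The classifier does have to be modified. Let $X\sim\mathcal N(0,I)$, and alter any $f$ so that it predicts label 1 whenever some coordinate exceeds $3\sqrt{\log d}$. This changes $\mathrm{ns}(f)$ by $o(1)$. If $\dim\mathcal S\le d/2$, some coordinate vector has $|P_{\mathcal S^\perp}e_i|^2\ge1/2$. The perturbation $8\sqrt{\log d}\,P_{\mathcal S^\perp}e_i$ then sends almost all inputs to label 1.

## V. The defense: clipping curvature

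A smoothed classifier is close to a polynomial whose degree $k$ depends only on the noise level and the tolerance. This fact alone is not enough. The Hermite sum $d^{-1/2}\sum_i\mathrm{He}_k(x_i)$ has an isotropic gradient covariance, yet a shift of order $d^{1/(2k)}$ in one coordinate changes it by a constant. We need a way of evaluating polynomials that tolerates shifts of order $d^{1/4}$ in every degree.

Let $T\in E_0\otimes E_1\otimes\dots\otimes E_k$, where the *legs* $E_a$ are finite-dimensional Euclidean spaces. We view $T$ as a multilinear map with inputs $1,\dots,k$ and output $0$. For a set $B$ of legs, $\|T\|_B$ is the operator norm of $T$ flattened into a matrix between $B$ and its complement. We write $\|T\|_a$ for $\|T\|_{\{a\}}$, and call $T$ *$\eta$-spread* if $\|T\|_a\le\eta$ for every input $a$.

A random vector $\xi$ is *admissible* if
$$\mathbb E\xi=0,\qquad \mathbb E\xi\xi^T\preceq I,\qquad \operatorname{Var}(\xi^TA\xi)\le2\|A\|_F^2\ \text{ for all }A .$$
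Standard Gaussian vectors are admissible. So are vectors made of independent centered blocks of norm at most 1, as one sees by expanding the variance.

**Theorem 4.** *For every $k\ge0$ and $\varepsilon>0$ there is $\kappa=\kappa(k,\varepsilon)$ with the following property. Let $\eta>0$, and let $Q_a$ be orthogonal projections on the inputs of $T$ with $\|(I-Q_a)T\|_a\le\eta$. There is a continuous map $\Phi$ of polynomial growth such that*
$$\big\|\Phi(\xi_1+u_1,\dots,\xi_k+u_k)-T(\xi_1,\dots,\xi_k)\big\|_{L^2}\le(1+\theta)^k\Big[(\varepsilon+\kappa\theta)\|T\|_F+\kappa\eta(\rho+\rho^2)\Big]$$
*for all independent admissible $\xi_a$ and all fixed $u_a$ with $|u_a|\le\rho$ and $|Q_au_a|\le\theta$.*

Direct evaluation of $T$ can incur an error $\eta\rho^k$. The theorem replaces $\rho^k$ by $\rho^2$, which is the origin of the exponent $1/4$.

To construct $\Phi$, we leave two inputs $a,b$ open and contract the others. This gives a bilinear form, which plays the role of the Hessian at the datapoint. We estimate it recursively, clip it in operator norm, and apply it to the two remaining inputs. Clipping is harmless if the form has a small norm on clean data, but this can fail for a badly chosen pair. The main step, Lemma 2, splits a spread tensor into pieces that each have a good pair.

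That lemma is inspired by the pendant pairs of symmetric submodular functions [14] and by entanglement of assistance [15]. Its proof borrows a truncation and averaging device from noncommutative Khintchine inequalities [16]. Splitting a tensor along its large singular values also underlies the regularity lemmas of [12, 13], which have different conclusions. To pass from polynomials to multilinear maps we use Gaussian cloning, as in [17], and standard decoupling [19]. For orthogonal expansions and noise operators we refer to [18].

## VI. Conclusions

For noisy Gaussian data and separated mixtures, shared subspaces account for all unavoidable universal perturbations, up to squaring the norm. If no low-dimensional subspace is essential to the task, the vulnerability can be removed. If one is essential, no classifier escapes it.

The results concern the dependence on $m$ at a fixed noise level and tolerance. Our constants deteriorate at least exponentially as $\sigma$ and $\delta$ decrease, and the defense manipulates tensors of size $d^k$, so it is not a practical algorithm. We do not claim that the exponents $1/2$ in Theorem 1(b) and $1/8$ in Theorem 3 are optimal.

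## Appendix A. Proof of Theorem 4

Let $G_B(T)$ be the Gram matrix of the flattening of $T$, acting on the legs in $B$. It has trace $\|T\|_F^2$ and norm $\|T\|_B^2$, and its partial trace over a leg $c\in B$ is $G_{B\setminus\{c\}}(T)$. We use three elementary facts:

- $\|T\|_B=\|T\|_{B^c}$.
- An orthogonal projection acting on one side of a cut does not increase the norm of that cut.
- Contracting a leg with an independent admissible vector does not increase the mean squared Frobenius norm.

Distances between tensors are in Frobenius norm. The first lemma says when clipping is harmless.

**Lemma 1.** *Let $\mathcal A,\mathcal R$ be disjoint sets of legs, and suppose that $\|T\|_{\{a\}\cup D}\le\tau$ for all $a\in\mathcal A$ and $D\subseteq\mathcal R$. Let $H$ be obtained by contracting the legs in $\mathcal R$ with independent admissible vectors. For $\Lambda\ge1$, let $\mathcal K=\{H':\|H'\|_a\le\Lambda\tau\text{ for all }a\in\mathcal A\}$. Then*
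$$\mathbb E\operatorname{dist}(H,\mathcal K)^2\le|\mathcal A|\,3^{|\mathcal R|}\,\|T\|_F^2/\Lambda^2 .$$

*Proof.* Let $G\succeq0$ act on $E\otimes E'$, let $\xi\in E$ be admissible, and put $G_\xi=(\xi\otimes I)^TG(\xi\otimes I)$. Then $0\preceq\mathbb EG_\xi\preceq\operatorname{tr}_EG$, and the variances of the entries of $G_\xi$ sum to at most $2\|G\|_F^2$. Hence
$$\mathbb E\|G_\xi\|_F^2\le\|\operatorname{tr}_EG\|_F^2+2\|G\|_F^2 .$$
If $G=G_{B\cup\{c\}}(T')$ and $E=E_c$, then $G_\xi$ is the Gram matrix on $B$ of the tensor $T'$ contracted with $\xi$. Applying the inequality once for each leg of $\mathcal R$ gives
$$\mathbb E\|G_a(H)\|_F^2\le\sum_{D\subseteq\mathcal R}2^{|D|}\|G_{\{a\}\cup D}(T)\|_F^2\le3^{|\mathcal R|}\tau^2\|T\|_F^2 .$$

On each leg $a\in\mathcal A$, project out the eigenvectors of $G_a(H)$ with eigenvalue above $(\Lambda\tau)^2$. The result lies in $\mathcal K$. The projection on leg $a$ alone removes a squared norm of at most $\|G_a(H)\|_F^2/(\Lambda\tau)^2$. Since the projections commute, together they remove at most the sum of these amounts. ∎

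**Lemma 2.** *Let $k\ge2$, $\Lambda\ge1$, $\eta>0$ and $M_k=(3k^2)^k$. If $T$ is $\eta$-spread, there are tensors $T^{ab}$, $1\le a<b\le k$, such that*

1. $\|T^{ab}\|_F\le M_k\|T\|_F$;
2. $\|T-\sum_{a<b}T^{ab}\|_F\le M_k\|T\|_F/\Lambda$;
3. $\|T^{ab}\|_B\le M_k\Lambda^k\eta$ *for every $B\subseteq\{0,\dots,k\}$ containing exactly one of $a,b$.*

*Proof.* We use induction on $k$. For $k=2$, take $T^{12}=T$, since each cut in (3) has $\{1\}$ or $\{2\}$ as one side. Now let $k\ge3$.

*Step 1: merging an input with the output.* For each input $c$, let $V_c\subseteq E_0\otimes E_c$ be spanned by the eigenvectors of $G_{\{0,c\}}(T)$ with eigenvalue above $\eta^2$. Let $\Pi_c$ be the projection onto $V_c$. Since $\Pi_c\preceq\eta^{-2}G_{\{0,c\}}(T)$,
$$\operatorname{tr}_{E_0}\Pi_c\preceq\eta^{-2}G_c(T)\preceq I .$$
We claim that every tensor $R$ with $\Pi_cR=R$ satisfies
$$\|R\|_B\le\|R\|_{B\cup\{0\}}\qquad\text{whenever }c\in B,\ 0\notin B.\tag{1}$$

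To see this, take an orthonormal basis $w_i$ of $V_c$ and write $R=\sum_iw_i\otimes R_i$. View $w_i$ as a map $E_c\to E_0$, and $R_i$ as a map from the legs in $B\setminus\{c\}$ to the inputs outside $B$. Factoring the sum as a block row times a block column gives
$$\Big\|\sum_iw_i\otimes R_i\Big\|\le\Big\|\sum_iw_i^Tw_i\Big\|^{1/2}\Big\|\sum_iR_iR_i^T\Big\|^{1/2}.$$
The first factor is $\|\operatorname{tr}_{E_0}\Pi_c\|^{1/2}\le1$, and the second is $\|R\|_{B\cup\{0\}}$. This proves (1).

The tensor $T_c=\Pi_cT$ is $\eta$-spread. For an input $a\ne c$, the projection acts on the other side of the cut. For $a=c$, take the partial trace of $G_{\{0,c\}}(T_c)\preceq G_{\{0,c\}}(T)$.

Apply the induction hypothesis to $T_c$, regarded as a tensor with output space $V_c$ and $k-1$ inputs. Its pieces satisfy the bound $M_{k-1}\Lambda^{k-1}\eta$ for all separating cuts that keep $0$ and $c$ together. By (1), they satisfy it for the other separating cuts too.

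*Step 2: the remainder.* Let $R=T-\sum_cT_c$. Then $\|R\|_F\le(k+1)\|T\|_F$, and $R$ is $(k+1)\eta$-spread. Fix an input $a$. By definition, $\|T-T_a\|_{\{0,a\}}\le\eta$. For $c\ne a$, inequality (1) with $B=\{1,\dots,k\}\setminus\{a\}$ gives
$$\|T_c\|_{\{0,a\}}=\|T_c\|_B\le\|T_c\|_{B\cup\{0\}}=\|T_c\|_a\le\eta .$$
Therefore $\|R\|_{\{0,a\}}\le k\eta$.

Contract leg $0$ of $R$ with a uniform sign vector $z$, obtaining $R(z)$. Let $\widehat R(z)$ be the nearest tensor whose $k$ single-leg norms are at most $(k+1)\Lambda\eta$. Then $\|\widehat R(z)\|_F\le\|R(z)\|_F$, and Lemma 1 gives
$$\mathbb E\|R(z)-\widehat R(z)\|_F^2\le3k\|R\|_F^2/\Lambda^2 .$$
Apply the induction hypothesis to each $\widehat R(z)$, with leg $k$ as its output. Call the pieces $\widehat R^{ab}(z)$, and set $R^{ab}=\mathbb E[z\otimes\widehat R^{ab}(z)]$.

For any tensor-valued function $S(z)$, Bessel's inequality gives
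$$\|\mathbb E[z\otimes S(z)]\|_F^2\le\mathbb E\|S(z)\|_F^2,\qquad\|\mathbb E[z\otimes S(z)]\|_B\le\max_z\|S(z)\|_B\quad(0\notin B).$$
The second bound follows from the first after contracting the legs in $B$ with a unit vector. Since $R=\mathbb E[z\otimes R(z)]$, we obtain
$$\|R^{ab}\|_F\le M_{k-1}\|R\|_F,\qquad\Big\|R-\sum R^{ab}\Big\|_F\le(\sqrt{3k}+M_{k-1})\|R\|_F/\Lambda,$$
and $\|R^{ab}\|_B\le(k+1)M_{k-1}\Lambda^k\eta$ for every separating cut.

*Step 3: summation.* For each pair $a,b$, add its pieces from Steps 1 and 2. The three required bounds hold with the constant
$$(2k+1)M_{k-1}+(k+1)\sqrt{3k}\le3k^2M_{k-1}\le M_k .\qquad∎$$

*Proof of Theorem 4.* We first treat the case $Q_a=0$, where $T$ is $\eta$-spread. We prove by induction on $k$ that the error can be made at most
$$\varepsilon\|T\|_F+\kappa\eta(\rho+\rho^2).\tag{2}$$
For $k\le1$, take $\Phi=T$. Let $k\ge2$. By homogeneity assume $\|T\|_F=1$. Write $M=M_k$, and take the pieces $T^{ab}$ of Lemma 2, with $\Lambda$ to be chosen.

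We begin by making the pieces spread. On each input $c$, project out the span of all eigenvectors of the matrices $G_c(T^{ab})$ with eigenvalue above $(\Lambda\eta)^2$. This span has dimension at most $k^2M^2/(\Lambda\eta)^2$. Let $P$ be the product of these $k$ projections. As $G_c(T)\preceq\eta^2I$, we have $\|T-PT\|_F^2\le k^3M^2/\Lambda^2$. The tensors $S^{ab}=PT^{ab}$ are $\Lambda\eta$-spread, retain properties 1 and 3 of Lemma 2, and satisfy
$$\Big\|T-\sum S^{ab}\Big\|_F\le(k^{3/2}+1)M/\Lambda.\tag{3}$$

Fix a pair $a,b$, and write $y_c=\xi_c+u_c$. Let $H\in E_0\otimes E_a\otimes E_b$ be $S^{ab}$ contracted with the $\xi_c$, $c\ne a,b$. Apply the induction hypothesis with $k-2$ inputs, output space $E_0\otimes E_a\otimes E_b$ and accuracy $1/\Lambda$. It provides a function $\widehat H$ of $(y_c)_{c\ne a,b}$ with
$$\|\widehat H-H\|_{L^2}\le M/\Lambda+\kappa(k-2,1/\Lambda)\,\Lambda\eta(\rho+\rho^2).$$

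Put $t=M\Lambda^{k+1}\eta$, and let $\widetilde H$ be the projection of $\widehat H$ onto the convex set $\mathcal K=\{\|\cdot\|_a\le t,\ \|\cdot\|_b\le t\}$. This projection is a contraction. Property 3 allows us to apply Lemma 1 with $\mathcal A=\{a,b\}$, so
$$\|\widetilde H-H\|_{L^2}\le\|\widehat H-H\|_{L^2}+\sqrt{2\cdot3^k}\,M/\Lambda .$$

Define $\Phi^{ab}=\widetilde H(y_a,y_b)$. Its error is
$$\Phi^{ab}-H(\xi_a,\xi_b)=(\widetilde H-H)(\xi_a,\xi_b)+\widetilde H(u_a,\xi_b)+\widetilde H(\xi_a,u_b)+\widetilde H(u_a,u_b).$$
The pair $(H,\widetilde H)$ is independent of $(\xi_a,\xi_b)$. The four terms therefore have $L^2$ norms at most $\|\widetilde H-H\|_{L^2}$, $t\rho$, $t\rho$ and $t\rho^2$, respectively.

Let $\Phi=\sum\Phi^{ab}$. With (3), its error is at most $C_k/\Lambda+C_{k,\Lambda}\,\eta(\rho+\rho^2)$. Choosing $\Lambda=\max(1,C_k/\varepsilon)$ proves (2).

For general $Q_a$, write $T=\sum_AT_A$, where $A$ ranges over sets of inputs, and $T_A$ carries $Q_a$ on the legs in $A$ and $I-Q_a$ on the other inputs. Move the legs in $A$ into the output. The resulting tensor is $\eta$-spread, so (2), with accuracy $2^{-k}\varepsilon$, gives an estimate $\widehat H$ of $H=T_A(\xi_a:a\notin A)$.

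Contract $\widehat H$ with the vectors $Q_ay_a$, $a\in A$. They are independent of each other and of $(H,\widehat H)$, and their second moment matrices are at most $(1+\theta)^2I$. Replacing $\widehat H$ by $H$ therefore costs at most $(1+\theta)^k\|\widehat H-H\|_{L^2}$. Replacing then each $Q_ay_a$ by $Q_a\xi_a$ costs at most
$$\big((1+\theta)^k-1\big)\|T\|_F\le k\theta(1+\theta)^k\|T\|_F ,$$
and yields $T_A(\xi_1,\dots,\xi_k)$. Summing over $A$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

The following lemma also serves for Theorem 1. Gradients are taken in $w$.

**Lemma 3.** *In the Gaussian model, let $g(j,w)$ be $\Delta$-valued and smooth in $w$. Suppose that $\operatorname{tr}\Gamma(g)\le\beta$, and that $u^T\Gamma(g)u\le2\beta/m$ for all unit vectors $u\perp\mathcal S$, where $m\ge1$. For each $\gamma>0$ there are $c=c(\sigma,\beta,\gamma)>0$ and a $\Delta$-valued $\widehat g$ such that*
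$$\mathbb E\,|\widehat g(J,W+v)-g(J,W)|\le\gamma\qquad\text{for all }v\perp\mathcal S,\ |v|\le c\,m^{1/4}.$$

*Proof.* Given $J$, define the Wick powers $W^{(n)}$ as the symmetric tensors satisfying
$$\exp\big(\langle t,W\rangle-\tfrac12t^TK_Jt\big)=\sum_n\langle t^{\otimes n},W^{(n)}\rangle/n! .$$
The Hermite expansion is $g=\sum_ng_n$, where $g_n=\langle T_n(J),W^{(n)}\rangle/\sqrt{n!}$ and $T_n(J)$ is symmetric in its $n$ inputs. Its terms are orthogonal, as are their derivatives in any fixed direction. Moreover,
$$\mathbb E\big[|g_n|^2\mid J\big]=\|(K_J^{1/2})^{\otimes n}T_n(J)\|_F^2,\qquad\sum_nn\,\mathbb E|g_n|^2=\mathbb E\sum_l|K_J^{1/2}\nabla g_l|^2.\tag{4}$$
The last sum is at most $\beta$. Discarding the degrees above $k=\lceil4\beta/\gamma^2\rceil$ thus costs at most $\gamma/2$ in $L^2$.

For $1\le n\le k$, stack the tensors $\sqrt{\pi_j}\,T_n(j)$ into one tensor $T_n$ with output space $\mathbb R^{NL}$. We have $K_J\succeq\sigma^2I$, $|g|\le1$, and
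$$\partial_ug_n=\sqrt n\,\langle T_n(J)(u,\cdot),W^{(n-1)}\rangle/\sqrt{(n-1)!}\,.$$
Applying the first identity of (4) to $g_n$ and to $\partial_ug_n$ gives
$$\|T_n\|_F\le\sigma^{-n},\qquad\|(I-P_{\mathcal S})T_n\|_a\le\sigma^{-n}\sqrt{2\beta/m}.$$
Let $\Phi_n$ be the map of Theorem 4 for $T_n$, with all $Q_a=P_{\mathcal S}$.

We now create $n$ independent inputs from one observation. Given $J$, draw independently $Z_0\sim\mathcal N(0,I-K_J)$ and standard Gaussians $Z_1,\dots,Z_n$, and let $\bar Z=n^{-1}\sum_{a=1}^nZ_a$. Set
$$\xi_a=(W+Z_0)/\sqrt n+Z_a-\bar Z .$$
A covariance computation shows that, given $J$, the $\xi_a$ are independent standard Gaussians. In particular they are independent of $J$. The vectors $y_a=\xi_a+v/\sqrt n$ can be generated from $(J,W+v)$.

With $t=\sum_at_a$, we have
$$\mathbb E\Big[\exp\sum_a\big(\langle t_a,\xi_a\rangle-\tfrac12|t_a|^2\big)\,\Big|\,J,W\Big]=\exp\Big(\frac{\langle t,W\rangle}{\sqrt n}-\frac{t^TK_Jt}{2n}\Big).$$
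Comparing the terms that are linear in each $t_a$ gives
$$\mathbb E[\xi_1\otimes\dots\otimes\xi_n\mid J,W]=n^{-n/2}W^{(n)} .$$

Define $\widehat g_n$ as the average, over the auxiliary Gaussians, of
$$\frac{n^{n/2}}{\sqrt{n!\,\pi_J}}\ \Phi_n(y_1,\dots,y_n)_J ,$$
where the subscript selects the output block of cluster $J$. Independence of $J$ and $\xi$ implies
$$\mathbb E\,\pi_J^{-1}\big|(\Phi_n(y)-T_n(\xi))_J\big|^2=\mathbb E\,|\Phi_n(y)-T_n(\xi)|^2 .$$
Let $v\perp\mathcal S$ and $|v|\le\rho$. Jensen's inequality, the bound $n^n/n!\le e^n$ and Theorem 4 with $\theta=0$ give
$$\|\widehat g_n(J,W+v)-g_n(J,W)\|_{L^2}\le e^{n/2}\sigma^{-n}\Big[\varepsilon+\kappa(n,\varepsilon)\sqrt{2\beta/m}\,(\rho+\rho^2)\Big].$$

For $\rho=c\,m^{1/4}$ and $c\le1$, we have $(\rho+\rho^2)/\sqrt m\le2c$. Choose first $\varepsilon$ and then $c$ so that these $k$ errors sum to at most $\gamma/2$. Finally, let $\widehat g$ be the projection of $g_0+\sum_{n=1}^k\widehat g_n$ onto $\Delta$. This does not increase the distance to $g$. ∎

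To turn $\widehat g$ into a classifier, let $j(x)$ index the center nearest to $x$, and set
$$h(x)=\widehat g\big(j(x),\,x-a_{j(x)}\big).\tag{5}$$
Suppose that the model is $(\rho,\delta)$-separated and $|v|\le\rho$. The event $j(X+v)=i\ne J$ forces the component of $W$ along $a_i-a_J$ to be at least $\sqrt{2\log(N/\delta)}$, which has probability at most $\delta/N$. Therefore
$$\mathbb P\big(h(X+v)\ne\widehat g(J,W+v)\big)\le\delta.\tag{6}$$

*Proof of Theorem 2.* We have $\nabla F_l(x)=\sigma^{-1}\mathbb E[Z'f_l(x+\sigma Z')]$, so Bessel's inequality gives $\operatorname{tr}\Gamma(F)\le\sigma^{-2}$. On $\mathcal S^\perp$, the eigenvalues of $\Gamma(F)$ are then at most $\sigma^{-2}/m$. Apply Lemma 3 to $g(j,w)=F(a_j+w)$, with $\beta=\sigma^{-2}$ and $\gamma=\delta$, and define $h$ by (5). By (6),
$$\mathbb E\langle h(X+v),f(X)\rangle\ge\mathbb E\langle F(X),f(X)\rangle-2\delta=1-\mathrm{ns}(f)-2\delta.\qquad∎$$

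## Appendix C. Proof of Theorem 1

*Part (a).* Write $\operatorname{acc}(g)=\mathbb E\,g_Y(J,W)$. We construct one accurate function whose gradient covariance is small in every direction.

For $\mu\in(0,1)$, define
$$O_\mu g(j,w)=\mathbb E\,g\big(j,\mu w+\sqrt{1-\mu^2}\,W'\big),\qquad W'\sim\mathcal N(0,K_j).$$
This operator multiplies $g_n$ by $\mu^n$. It maps $\Delta$-valued functions to smooth $\Delta$-valued functions, and it preserves invariance under translations in any subspace.

Let $\lambda=\sqrt{1-\sigma^2}$. The generating function shows that $\mathbb E[W^{(n)}\mid J,X_0]$ is the $n$th Wick power of $X_0-a_J$ for the covariance $\Sigma_J$. Also $\Sigma_J=K_J-\sigma^2I\preceq\lambda^2K_J$. Hence the functions $\mathbb E[g_n\mid J,X_0]$ are orthogonal, with $L^2$ norms at most $\lambda^n\|g_n\|_{L^2}$.

As the sensor noise is independent of $(J,X_0,Y)$, we have $\operatorname{acc}(g)=\mathbb E\langle e_Y,\mathbb E[g\mid J,X_0]\rangle$. For $\Delta$-valued $g$ it follows that
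$$|\operatorname{acc}(O_\mu g)-\operatorname{acc}(g)|\le\sup_n\lambda^n(1-\mu^n)\le\frac{1-\mu}{1-\lambda}.$$
Choose $\mu$ so that the right side equals $\delta/2$. By (4),
$$\operatorname{tr}\Gamma(O_\mu g)\le\sigma^{-2}\sup_nn\mu^{2n}\le\frac1{\sigma^2(1-\mu)}=:\beta .$$

Let $\mathcal C$ be the convex set of all $O_\mu g$ such that $g$ is $\Delta$-valued and $\operatorname{acc}(g)\ge A_{\rm del}(m)$. For every $\mathcal S$ of dimension at most $m$, it contains a function invariant along $\mathcal S$, namely the smoothed Bayes classifier based on $(J,P_{\mathcal S^\perp}W)$.

We claim that some $g^*\in\mathcal C$ has $\Gamma(g^*)\preceq(2\beta/m)I$. Since $u^T\Gamma(g)u$ is convex in $g$, the set of symmetric matrices
$$\{A:\ A\succeq\Gamma(g)\text{ for some }g\in\mathcal C\}$$
is convex. If the claim fails, this set is disjoint from the open convex set $\{A\prec(2\beta/m)I\}$. A separating hyperplane then gives $\Omega\succeq0$, of trace 1, with
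$$\operatorname{tr}\big(\Omega\,\Gamma(g)\big)\ge2\beta/m\qquad\text{for all }g\in\mathcal C .$$
The eigenvectors of $\Omega$ with eigenvalue above $1/m$ span a subspace $\mathcal S$ of dimension less than $m$. Take $g\in\mathcal C$ invariant along $\mathcal S$. Then $\Gamma(g)$ vanishes on $\mathcal S$, so $\operatorname{tr}(\Omega\,\Gamma(g))\le\beta/m$. This contradiction proves the claim.

Apply Lemma 3 to $g^*$, with the subspace $\{0\}$ and $\gamma=\delta/2$, and define $h$ by (5). By (6), for every $|v|\le\rho$,
$$\mathbb E\,h_Y(X+v)\ge\operatorname{acc}(g^*)-\tfrac32\delta\ge A_{\rm del}(m)-2\delta .$$

*Part (b).* Fix $\mathcal S$ of dimension at most $m$, and let $\alpha$ be the best accuracy based on $(J,P_{\mathcal S^\perp}W)$. Let $V=\delta^{-1}P_{\mathcal S}Z'$. For any classifier $h$, put $\bar h(x)=\mathbb E\,h(x+V)$. By Bessel's inequality, the derivative of $\bar h$ along $\mathcal S$ has Frobenius norm at most $\delta$.

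Given $(J,P_{\mathcal S^\perp}W)$, the vector $P_{\mathcal S}W$ is Gaussian with covariance at most $I$. By the Gaussian Poincaré inequality, $\bar h(X)$ is within $\delta$ in $L^2$ of its conditional expectation. Hence
$$\mathbb E\,h_Y(X+V)\le\alpha+\delta .$$
Markov's inequality gives $\mathbb P(|V|>\rho)\le\delta$, so $\inf_{|v|\le\rho}\mathbb E\,h_Y(X+v)\le\alpha+2\delta$. Take the supremum over $h$ and the infimum over $\mathcal S$.

*Part (c).* Let $X_0\sim\mathcal N(0,(1-\sigma^2)I)$, and let $Y$ indicate whether $|X_0|$ exceeds its median.

Deleting a larger subspace cannot help, and all subspaces of a given dimension are equivalent under rotation. It therefore suffices to delete $\lfloor d/2\rfloor$ coordinates. After standardization, $|X_0|^2$ and $|P_{\mathcal S^\perp}X|^2$ converge jointly to Gaussians with correlation $(1-\sigma^2)/\sqrt2$. Thresholding the second at its mean has limiting accuracy
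$$\frac12+\frac1\pi\arcsin\frac{1-\sigma^2}{\sqrt2}>\frac23\qquad(\sigma\le1/2).$$

For the attack, let $V=ru$, where $u$ is uniform on the unit sphere and, independently, $r\ge0$ has $r^2$ uniform on $[0,\rho^2]$. Given $Y$, the law of $X+V$ is rotation invariant. We may thus assume that the classifier depends only on
$$|X+V|^2-d=(r+\zeta)^2+s,\qquad\text{where }\zeta=\langle X,u\rangle,\quad s=|X|^2-\zeta^2-d .$$

Condition on $(X,Y,u)$. The density of $r$ has total variation $4/\rho$, so the laws of $r+\zeta$ and $r$ are within total variation distance $2|\zeta|/\rho$. The laws of $r^2+s$ and $r^2$ are within $|s|/\rho^2$. Now $\mathbb E|\zeta|\le1$ and $\mathbb E|s|\le\sqrt{2d}+1\le3\sqrt d$.

Since $r^2$ is independent of the balanced label, every classifier has expected accuracy at most $1/2+2/\rho+3\sqrt d/\rho^2$ under $V$. As $|V|\le\rho$, the same bound holds for $A_{\rm univ}(\rho)$. ∎

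## Appendix D. Proof of Theorem 3

Here $C$ denotes constants that depend only on $\sigma$ and $\delta$.

*Step 1: a multilinear approximation.* Let $\phi$ be the density of $\mathcal N(0,\sigma^2)$, and let $p_i$ be the density of $X_i+\sigma Z'_i$. Fix a smooth compactly supported $\chi:\mathbb R\to[-2,2]$ that equals the identity on $[0,1]$. Define
$$\varphi_i(x)=\frac{\phi(\,\cdot-\chi(x))}{p_i}-1\ \in L^2(p_i).$$
Then $\mathbb E\varphi_i(X_i)=0$. Since $p_i(y)\ge\phi(|y|+1)$, the map $\varphi_i$ and its first two derivatives are bounded in $L^2(p_i)$ by a constant depending only on $\sigma$.

Let $f=\sum_If_I$ be the Hoeffding decomposition of $f$ under $\bigotimes_ip_i$, so that $\sum_I\|f_I\|^2=1$. Expanding the product $\prod_i(1+\varphi_i(X_i))$ gives
$$F(X)=\sum_I\Big\langle f_I,\bigotimes_{i\in I}\varphi_i(X_i)\Big\rangle ,$$
and the terms are orthogonal.

Put $q=\int\min_{x\in[0,1]}\phi(y-x)\,dy>0$. On $[0,1]$, the Gaussian noise kernel has the form $q\nu+(1-q)\mathsf K$, for a fixed probability measure $\nu$ and a Markov kernel $\mathsf K$. For $b\in L^2(p_i)$ we thus have
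$$\mathbb E\langle b,\varphi_i(X_i)\rangle^2=(1-q)^2\operatorname{Var}\big(\mathsf Kb(X_i)\big)\le(1-q)\|b\|^2 .$$
The term indexed by $I$ therefore has squared norm at most $(1-q)^{|I|}\|f_I\|^2$.

Truncate at a degree $k=k(\sigma,\delta)$. Project each $\varphi_i$ onto a sufficiently large finite-dimensional space $E^{(i)}$, and rescale it to a map $\psi_i$ with $|\psi_i|,|\psi_i'|,|\psi_i''|\le1/2$. Write $\psi(x)=(\psi_i(x_i))_i\in\bigoplus_iE^{(i)}$ and $\xi=\psi(X)$. We obtain
$$\Big\|F(X)-\sum_{n=0}^kT_n(\xi,\dots,\xi)\Big\|_{L^2}\le\delta/2 .$$
Each $T_n$ is symmetric, has $\|T_n\|_F\le C$, and vanishes when two of its arguments lie in the same block $E^{(i)}$.

*Step 2: the subspace.* Let $G=\sum_{n=1}^kG_{\{1\}}(T_n)$, so that $\operatorname{tr}G\le C$, and let $G_{ii}$ be its diagonal blocks. Define a linear contraction $A$ by $(Av)_i=v_i\,\mathbb E\psi_i'(X_i)$. Let $\mathcal S$ be spanned by

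- the coordinate vectors $e_i$ with $\operatorname{tr}G_{ii}>2\operatorname{tr}G/m$, and
- the eigenvectors of $A^TGA$ with eigenvalue above $2\operatorname{tr}G/m$.

Each family has at most $m/2$ members, so $\dim\mathcal S\le m$.

Let $v\perp\mathcal S$ with $|v|\le\rho=c\,m^{1/8}$, where $c\le1$. Write $\psi(X+v)=\xi'+u$, with $u=\mathbb E\psi(X+v)$. The blocks of $\xi'$ are independent, centered and of norm at most 1. By Taylor's formula, $|u_i|\le|v_i|$ and $|u_i-(Av)_i|\le v_i^2$. Viewing each block $u_i$ as a vector of the direct sum, we get
$$|G^{1/2}u|\le\frac{C(\rho+\rho^2)}{\sqrt m},\qquad\sum_i|G^{1/2}u_i|^2\le\frac{C\rho^2}m.\tag{7}$$

Put $\eta=m^{-1/4}$, so that $\eta(\rho+\rho^2)\le2c$. Let $Q$ project onto the eigenvectors of $G$ with eigenvalue above $\eta^2$. Then $\|(I-Q)T_n\|_a\le\eta$, and $|Qw|\le|G^{1/2}w|/\eta$ for every $w$. Let $\Phi_n$ be the map of Theorem 4 for $T_n$, with all $Q_a=Q$.

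*Step 3: decoupling.* Fix $1\le n\le k$. Color the coordinates independently and uniformly with $n$ colors, and let $w^{[a]}$ retain only the blocks of $w$ with color $a$. Since $T_n$ vanishes on repeated blocks,
$$T_n(\xi,\dots,\xi)=n^n\,\mathbb E_{\rm col}\,T_n(\xi^{[1]},\dots,\xi^{[n]}).$$

For each coloring, the vectors $\xi'^{[a]}$ are independent and admissible. Let $\theta=\max_a|Qu^{[a]}|$. The vector $Qu^{[a]}$ has mean $Qu/n$ and is a sum of independent terms. By the Khintchine inequality in Hilbert space and (7),
$$\big(\mathbb E_{\rm col}\,\theta^{k+1}\big)^{1/(k+1)}\le C\Big(|Qu|+\big(\textstyle\sum_i|Qu_i|^2\big)^{1/2}\Big)\le Cc .$$
Averaging Theorem 4 over colorings therefore gives
$$\mathbb E_{\rm col}\big\|\Phi_n\big(\psi(X+v)^{[1]},\dots,\psi(X+v)^{[n]}\big)-T_n(\xi'^{[1]},\dots,\xi'^{[n]})\big\|_{L^2}\le C\big(\varepsilon+\kappa(n,\varepsilon)\,c\big).$$

It remains to replace $\xi'$ by $\xi$. The blocks of $\xi'-\xi$ are independent and centered, and block $i$ has mean squared norm at most $v_i^2$. Replacing one input at a time changes the value of $T_n$ in $L^2$ by at most
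$$n\Big(\sum_iv_i^2\operatorname{tr}G_{ii}\Big)^{1/2}\le\frac{C\rho}{\sqrt m}\le Cc .$$

Let $h(x)$ be the projection onto $\Delta$ of
$$T_0+\sum_{n=1}^kn^n\,\mathbb E_{\rm col}\,\Phi_n\big(\psi(x)^{[1]},\dots,\psi(x)^{[n]}\big).$$
Choosing first $\varepsilon$ and then $c$ small enough gives $\|h(X+v)-F(X)\|_{L^2}\le\delta$. Since $\mathbb E\langle F(X),f(X)\rangle=1-\mathrm{ns}(f)$, the theorem follows. ∎
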